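\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Minimax Optimal Learning of Distributionally Robust Individualized Treatment Rules from Multi-Source Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment rule learned from several populations can be protected against posterior shift by maximizing its worst-case value over mixtures of those populations. Cui, Su and Zhao (2026) bounded the risk of such a rule under a margin condition with exponent $\alpha$ and a local eigenvalue condition with exponent $\beta<3$. We determine the minimax rate of this risk for all admissible $\alpha$ and $\beta$, when only the mean squared errors of the nuisance estimators are known. The rate is
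\[
\Delta^{\frac{1+\alpha}{2+\alpha}}+\varepsilon_n^{2\kappa},\qquad
\kappa=\max\Big\{\frac12,\frac{1+\alpha}{\alpha+\beta}\Big\},
\]
where $\Delta$ is the mean squared error level of the fitted decision functions and $\varepsilon_n^2$ is $n^{-1}$ plus a product of nuisance errors. The exponent $\kappa$ is always larger than the earlier sampling exponent: $n^{-2/3}$ becomes $n^{-1}$ when $\alpha=\beta=1$, and $n^{-2/9}$ becomes $n^{-2/3}$ when $\alpha=1$ and $\beta=2$. The rate is attained, without logarithmic factors, by a polynomial-time procedure that uses no bandwidth and no knowledge of $\alpha$ or $\beta$. The same procedure is minimax optimal for the regret in worst-case value over the whole uncertainty set.
\end{abstract}

\section{Introduction}

Individualized treatment rules (ITRs) use a patient's covariates to choose a treatment. They are commonly learned by thresholding an estimated conditional average treatment effect (CATE) \citep{qian} or by maximizing an estimated value \citep{zhao}. Both approaches presume that future patients respond like the patients in the training data.

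This presumption is doubtful when the data come from several hospitals or demographic groups. The law of the potential outcomes given the covariates may vary between the sources, and may be different again in the target population. Maximin rules guard against this posterior shift. \citet{shi} studied linear maximin rules. \citet{cui} introduced the prior information-based distributionally robust ITR (PDRO-ITR), whose uncertainty set consists of covariate-dependent mixtures of the sources. They expressed this rule through a least favorable weight vector, which they estimated from a smoothed plug-in criterion with bandwidth $h$. Their main statistical result, Theorem 3, bounds the risk under the least favorable distribution by a constant times
\begin{equation}\label{old}
\big[\Delta_\omega+\Delta_C+h^{2-2\beta}n^{-1}+h^{3-\beta}\big]^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
Here $\Delta_C$ and $\Delta_\omega$ are the mean squared errors for the CATEs and the source-membership probabilities. The bound becomes uninformative as $\beta$ approaches 3, and it comes with no lower bound. It also concerns only one distribution in the uncertainty set.

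Several neighboring problems have been studied. \citet{carranza} combined doubly robust scores with no-regret dynamics for minimax-regret learning over source mixtures within a policy class. \citet{wang} and \citet{guo} corrected plug-in bias in multi-source robust prediction, where the losses are smooth. For divergence balls around one population, \citet{mandal} obtained regret $\widetilde O(n^{-(1+\alpha)/(2+\alpha)})$ under a margin condition. \citet{hanashiro} showed that slow rates can persist in multi-distribution learning under bounded label noise. The closest rate to ours is due to \citet{zeng}. In fair classification with H\"older regression functions and a two-sided margin condition, they found that estimating a scalar threshold costs $n^{-(1+\alpha)/(2\alpha)}$. This agrees with our sampling term when $\alpha=\beta$. In the present problem the weights multiply unknown CATE contrasts, which may vanish near the decision boundary, and so the two exponents separate. To our knowledge, the optimal rate for the risk in \eqref{old} has not been determined.

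We find this rate by replacing the smoothed criterion with a debiased first-order condition. The paper makes four contributions.
\begin{itemize}
\item[(i)] {\it A faster risk bound:} The sampling term is $n^{-\kappa}$, which is polynomially smaller than that of \eqref{old} for every bandwidth. The bound needs no density assumption, and it holds with $\kappa=1/2$ even if the weights are not identified.
\item[(ii)] {\it Matching lower bounds:} Every term is necessary, for every fixed number of sources and every uncertainty level $\delta\in[0,1)$.
\item[(iii)] {\it The role of debiasing:} Plug-in estimation of the weights can achieve the nuisance term of \eqref{old} if and only if $\beta\le2$. For $\beta>2$ we identify the propensity accuracy needed to recover it.
\item[(iv)] {\it A guarantee over the whole uncertainty set:} The same rule has minimax optimal regret in worst-case value.
\end{itemize}

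Section 2 fixes notation, and Section 3 explains the method. Section 4 gives the algorithm and Section 5 its theory. Section 6 discusses limitations. All proofs are in the Supplementary Materials at the end of the paper.

\section{Preliminaries}

We observe $n$ independent copies of $(X,S,A,Y)$. Here $X\in\mathcal X$ is a covariate vector, $S\in\{1,\dots,K\}$ is the source, with $K\ge2$ fixed, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. As in \citet{cui}, treatment is unconfounded within each source, and the pooled covariates represent the target population. Define
\begin{gather*}
\omega_s(x)=\PP(S=s\mid X=x),\qquad \pi_{s,a}(x)=\PP(A=a\mid X=x,S=s),\\
m_{s,a}(x)=E(Y\mid X=x,S=s,A=a).
\end{gather*}
The source CATEs are $C_s=m_{s,1}-m_{s,0}$. We collect them in a vector $C$, and define the vector $\omega$ likewise.

A rule is a measurable map $d:\mathcal X\to[0,1]$ giving the probability of treatment. Let $\cP$ be the probability simplex in $\mathbb R^K$, $\one$ the vector of ones and $\|\cdot\|$ the Euclidean norm. We omit the argument $X$ inside expectations.

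\section{Methodology}

\subsection{Risk and worst-case regret}

For $\delta\in[0,1]$, the uncertainty set of \citet{cui} mixes the conditional outcome laws of the sources with weights $\delta\omega(x)+(1-\delta)\rho$, where $\rho\in\cP$. The CATE of such a mixture is
\[
f_\rho(x)=\{\delta\omega(x)+(1-\delta)\rho\}^\top C(x).
\]
Let $\rho_0$ minimize the convex function $L(\rho)=E(f_\rho)_+$ over $\cP$, and put $f_0=f_{\rho_0}$. The PDRO-ITR is $d^*=\I(f_0>0)$.

Our margin condition will imply $\PP(f_0=0)=0$. Then $L$ is differentiable at $\rho_0$ by dominated convergence, and
\begin{equation}\label{foc}
E\{(f_\rho-f_0)d^*\}\ge0\qquad(\rho\in\cP).
\end{equation}
Since $E(f_0d)\le L(\rho_0)$ for every $d$, the rule $d^*$ maximizes $\min_\rho E(f_\rho d)$, and the maximum is $L(\rho_0)$. We use two losses:
\[
\cR_0(d)=E\{f_0(d^*-d)\}=E(|f_0|\,|d-d^*|),\qquad
\cR(d)=L(\rho_0)-\min_{\rho\in\cP}E(f_\rho d).
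\]
The {\it risk} $\cR_0$ is the quantity $\mathcal V_0(d^*)-\mathcal V_0(d)$ bounded in \eqref{old}. The {\it regret} $\cR$ is the loss of worst-case value. Always $0\le\cR_0\le\cR$.

\subsection{Motivating example}

Take $K=2$, $\delta=0$ and $X=(U,J)$, where $U$ is uniform on $[-1,1]$ and $J$ is an independent random sign. Let $C=(U+J,U-J)^\top$ and $t=\rho_1-\rho_2$. Then $f_\rho=U+tJ$, and the least favorable value is $t=0$. The rule $\I(f_\rho>0)$ has risk $t^2/4$ and regret $t^2/4+|t|/2$.

If the error $tJ$ is treated as an arbitrary $L_2$ error, the margin condition with $\alpha=1$ gives only a risk bound of order $|t|^{4/3}$. Thus errors in the weights should be analyzed separately from errors in the nuisance functions. The example also shows that the regret can be much larger than the risk.

\subsection{A debiased first-order condition}

Given fitted functions $\wh\omega$ and $\wh C$, define
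\[
\wh f_\rho=\{\delta\wh\omega+(1-\delta)\rho\}^\top\wh C,\qquad
d_\rho=\I(\wh f_\rho>0),\qquad \Psi(\rho)=E(Cd_\rho).
\]
Thus $\Psi$ evaluates the fitted rules under the true CATEs. By analogy with \eqref{foc}, we seek $\rho$ such that $(\rho-\rho')^\top\Psi(\rho)\le0$ for all $\rho'\in\cP$.

The map $\Psi$ is linear in $C$, so it can be estimated with product bias. It need not be continuous or monotone, however. We therefore require the inequality only on average over a list of weights. This is an expected variational inequality in the sense of \citet{zhang}, and it can be solved by multiplicative weights \citep{freund}.

\section{Estimation procedure}

\noindent\textbf{Step 1: Estimation of the nuisance functions.}

On an independent sample, fit $\wh m_{s,a}$, $\wh\pi_{s,a}$ and a $\cP$-valued $\wh\omega$ by any method. Set $\wh C_s=\wh m_{s,1}-\wh m_{s,0}$.

\medskip\noindent\textbf{Step 2: Construction of scores.}

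Use either the plug-in score $\Gamma_s=\wh C_s(X)$, which needs no propensity fit, or the doubly robust score \citep{robins94}
\[
\Gamma_s=\wh C_s(X)+\frac{\I(S=s)(2A-1)}{\wh\omega_s(X)\wh\pi_{s,A}(X)}\{Y-\wh m_{s,A}(X)\}.
\]
Let $\Gamma^{(i)}\in\mathbb R^K$ be the score vector of observation $i$, and put
\[
\Psi_n(\rho)=\frac1n\sum_{i=1}^n\Gamma^{(i)}d_\rho(X_i),\qquad
\wh M=\max\{1,\max_i\|\Gamma^{(i)}\|_\infty\}.
\]

\noindent\textbf{Step 3: Updating the weights.}

Let $T=n^2$ and $\rho^{(1)}=\one/K$. For $j<T$, define $\rho^{(j+1)}\in\cP$ by
\[
\rho^{(j+1)}_s\propto\rho^{(j)}_s\exp\Big\{-\wh M^{-1}\sqrt{2(\log K)/T}\;\Psi_{n,s}(\rho^{(j)})\Big\}.
\]

\noindent\textbf{Step 4: Averaging the rules.}

Return $\wh d=T^{-1}\sum_{j=1}^Td_{\rho^{(j)}}$.

\medskip
Step 3 takes $O(Kn^3)$ arithmetic operations. The rule $\wh d$ is randomized, and Theorem \ref{det} gives deterministic versions.

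\section{Theoretical Results}

Except in Corollary \ref{smooth}, we condition on Step 1 and regard the fitted functions as fixed. If the error bounds below hold only with high probability, their failure probability is added to $\nu$ in Theorem \ref{upper}.

For $h>0$, let
\[
\lambda_h=\inf_{\rho\in\cP}\ \inf_{\|v\|=1,\ v^\top\one=0}E\big\{(v^\top C)^2\,\I(|f_\rho|<h)\big\}.
\]
The following conditions are understood to hold for all $s$ and $a$.
\begin{enumerate}
\item[(C1)] $|C_s|\le c_1$ and $|\wh C_s|\le c_1$.
\item[(C2)] For some $\alpha>0$, $\PP(|f_0|\le u)\le c_2u^\alpha$ for all $u>0$.
\item[(C3)] $E(\wh C_s-C_s)^2\le\Delta_C$ and $E(\wh\omega_s-\omega_s)^2\le\Delta_\omega$.
\item[(C4)] (i) $|Y|\le c_1$, $|\wh m_{s,a}|\le c_1$, and $\omega_s,\wh\omega_s,\pi_{s,a},\wh\pi_{s,a}\ge c_4>0$.

(ii) $E(\wh m_{s,a}-m_{s,a})^2\le\Delta_C$ and $E(\wh\pi_{s,a}-\pi_{s,a})^2\le\Delta_\pi$.
\item[(C5)] $\lambda_h\ge c_3h^\beta$ for $0<h\le1$, where $c_3>0$ and $\beta\ge\max(1,\alpha)$.
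\end{enumerate}

Conditions (C1)--(C3) correspond to the boundedness, margin and nuisance conditions of \citet{cui}, with errors measured under the target covariate law. Their bounded-density condition is not needed. Condition (C4) is used only for the doubly robust score. In it, $\Delta_\pi=0$ describes a randomized trial, and $\Delta_\pi=1$ imposes no accuracy on $\wh\pi$.

Condition (C5) weakens their eigenvalue condition, which covers all unit vectors $v$ and all $\delta\in[0,1]$, with $\beta<3$. We impose it only on contrasts and only at the $\delta$ in use. Some weakening is needed to let $h\to0$: for $\delta=0$ and $v\propto\rho$, the quadratic form is at most $Kh^2\PP(|f_\rho|<h)$, which is $O(h^3)$ under a bounded density. The restriction $\beta\ge\max(1,\alpha)$ is automatic when $\delta<1$; see Section S1. We write $\beta=\infty$ when (C5) is not assumed, and put
\[
\kappa=\max\Big\{\frac12,\frac{1+\alpha}{\alpha+\beta}\Big\},\qquad
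\Delta=\Delta_C+\delta^2\Delta_\omega,\qquad
\varepsilon_n^2=\frac1n+\Delta_C(\Delta_\omega+\Delta_\pi).
\]

Let $\xi(x)=\max_{\rho\in\cP}|\wh f_\rho(x)-f_\rho(x)|$, and define
\[
\cE=E\{\xi\,\I(|f_0|\le8\xi)\},\qquad
B(\rho)=E\big\{(|f_0|+|\wh f_\rho|+\xi)\,\I(d_\rho\ne d^*)\big\}.
\]
The quantity $\cE$ is the nuisance error near the decision boundary, and $B(\rho)\ge\cR_0(d_\rho)$. The next lemma shows that the first-order condition controls $B$, and that $B$ controls the error in the weights.

\begin{lemma}\label{key}
Under (C1) and (C2), for all $\rho\in\cP$ and $h>0$,
\begin{align}
B(\rho)&\le2(1-\delta)(\rho-\rho_0)^\top\Psi(\rho)+3\cE,\label{keya}\\
\lambda_h(1-\delta)^2\|\rho-\rho_0\|^2&\le4h\big\{B(\rho)+8\cE+8\cdot7^\alpha c_2h^{1+\alpha}\big\}.\label{keyb}
\end{align}
\end{lemma}

Combining the two inequalities gives the upper bound. Let
\[
b=\max_sE\big|E(\Gamma_s\mid X)-C_s\big|
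\]
be the bias of the score, and interpret $h/\lambda_h$ as infinite when $\lambda_h=0$.

\begin{theorem}\label{upper}
Suppose that (C1) holds and $|\Gamma_s|\le M$ for all $s$. For $\nu\in(0,1)$, put $\epsilon=b+\sqrt{\log(2/\nu)/n}$. With probability at least $1-\nu$, simultaneously for all $\delta\in[0,1]$ at which (C2) holds,
\begin{align}
\cR_0(\wh d)&\lesssim\cE+\frac1n+\min\Big[(1-\delta)\epsilon,\ \inf_{h>0}\Big\{\frac{h\epsilon^2}{\lambda_h}+h^{1+\alpha}\Big\}\Big],\label{risk}\\
\cR(\wh d)&\lesssim\cE+(1-\delta)\epsilon.\label{regret}
\end{align}
The terms can be bounded as follows.
\begin{enumerate}
\item[(a)] Under (C5), the minimum in \eqref{risk} is $\lesssim\epsilon^{2\kappa}$.
\item[(b)] Under (C3), $\cE\lesssim\Delta^{(1+\alpha)/(2+\alpha)}$, and the plug-in score has $b^2\le\Delta_C$.
\item[(c)] Under (C3) and (C4), the doubly robust score has $b^2\lesssim\Delta_C(\Delta_\omega+\Delta_\pi)$.
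\end{enumerate}
The constants depend only on $K,M,\alpha$ and $c_1,\dots,c_4$.
\end{theorem}

The scale $h$ appears only in the analysis. Because the event is common to all $\delta$, the theorem also covers a data-dependent uncertainty level.

The best bandwidth in \eqref{old} gives a sampling term $n^{-\kappa'}$, where
\[
\kappa'=\frac{3-\beta}{1+\beta}\cdot\frac{1+\alpha}{2+\alpha}.
\]
We always have $\kappa>\kappa'$, because
\[
(1+\beta)(2+\alpha)-(3-\beta)(\alpha+\beta)=2+(\beta-1)(2\alpha+\beta)>0.
\]
Table \ref{tab} gives examples. When $\beta\le2$, the plug-in score already yields risk of order $\Delta^{(1+\alpha)/(2+\alpha)}+n^{-\kappa}$, without (C4).

\begin{table}[h]
\centering
\caption{Sampling term of the risk.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$(\alpha,\beta)$&$(1,1)$&$(1,2)$&$(2,2)$&$(\alpha,\infty)$\\
\midrule
Bound \eqref{old} with the best $h$&$n^{-2/3}$&$n^{-2/9}$&$n^{-1/4}$&not covered\\
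Theorems \ref{upper} and \ref{minimax}&$n^{-1}$&$n^{-2/3}$&$n^{-3/4}$&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Like \eqref{old}, parts (b) and (c) use only the error levels of the nuisance estimators. The matching notion of optimality is the structure-agnostic one of \citet{bala}. Take $\mathcal X=[0,1]^p$, and let $\mathcal M$ be the set of all laws, fitted functions and choices of $\rho_0$ that satisfy (C1)--(C5). A procedure $\widetilde d$ is any measurable map from the fitted functions and the $n$ observations to a rule.

\begin{theorem}\label{minimax}
Fix $K\ge2$, $\delta\in[0,1)$, $\alpha>0$ and $\beta\in[\max(1,\alpha),\infty]$. Let $c_1,c_2$ be sufficiently large and $c_3,c_4$ sufficiently small, depending only on these four quantities. The following statements hold uniformly over $n\ge1$, $\Delta_C\in[n^{-1},1]$ and $\Delta_\omega,\Delta_\pi\in[0,1]$.
\begin{enumerate}
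\item[(a)] Over all procedures,
\[
\inf_{\widetilde d}\sup_{\mathcal M}E\,\cR_0(\widetilde d)\asymp\Delta^{\frac{1+\alpha}{2+\alpha}}+\varepsilon_n^{2\kappa},\qquad
\inf_{\widetilde d}\sup_{\mathcal M}E\,\cR(\widetilde d)\asymp\Delta^{\frac{1+\alpha}{2+\alpha}}+\varepsilon_n.
\]
The rule $\wh d$ with the doubly robust score attains both rates.
\item[(b)] Over procedures that do not use $Y_1,\dots,Y_n$, the same formulas hold with $\varepsilon_n^2$ replaced by $\Delta_C$. The rule $\wh d$ with the plug-in score attains both rates.
\item[(c)] If $\delta>0$, the lower bounds persist when (C5) is required for all unit vectors $v$. If $\alpha\ge1$ and $\beta<2+\alpha$, one may require in addition that $f_\rho(X)$ and $\wh f_\rho(X)$ have densities bounded by a sufficiently large constant, for every $\rho$.
\end{enumerate}
\end{theorem}

Part (b) covers the smoothed estimator of \citet{cui} with independently fitted nuisance functions, whatever its bandwidth. Its regret can therefore be of order $\Delta_C^{1/2}$, even in a randomized trial.

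We also have $\kappa<(1+\alpha)/(2+\alpha)$ exactly when $\beta>2$. In that range, the CATE and membership error levels alone cannot guarantee the nuisance term of \eqref{old} over $\mathcal M$, for any procedure. For example, let $2<\beta\le2+\alpha$ and $\Delta_\omega\le\Delta_C$, and let $n^{-\kappa}$ be negligible. Then risk of order $\Delta_C^{(1+\alpha)/(2+\alpha)}$ is attainable if and only if
\[
\Delta_\pi\lesssim\Delta_C^{(\beta-2)/(2+\alpha)}.
\]

Randomization is not essential to the risk bound. Call $\rho^\circ\in\cP$ a centerpoint of the iterates if every closed half-space containing it contains at least $T/K$ of them, counted with multiplicity. One exists because $\cP$ has dimension $K-1$ \citep{rado}. Part (b) below follows the hashing idea of \citet{cotter}.

\begin{theorem}\label{det}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] The threshold rule $d_{\rho^\circ}$ satisfies $\cR_0(d_{\rho^\circ})\le K\,\cR_0(\wh d)$.
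\item[(b)] Partition $\mathcal X$ into finitely many cells, each of probability at most $p_*$. For each cell, draw an independent uniform index $j$, and let $\check d=d_{\rho^{(j)}}$ on that cell. Then $\check d$ is $\{0,1\}$-valued and, in expectation over the draws,
\[
E\,\cR_0(\check d)=\cR_0(\wh d),\qquad E\,\cR(\check d)\le\cR(\wh d)+c_1\sqrt{Kp_*}.
\]
\end{enumerate}
\end{theorem}

Finally, the local error $\cE$ gives a faster rate when the nuisance estimators are accurate at every point.

\begin{corollary}\label{smooth}
Assume (C1), (C2), (C4)(i) and (C5), and let $q=\max(4,2+\alpha)$. Suppose that each fitted function $\wh\phi$ in Step 1 satisfies $E|\wh\phi(x)-\phi(x)|^q\le r_n^q$ for almost every $x$. With the doubly robust score, and averaging over both samples,
\[
E\,\cR_0(\wh d)\lesssim r_n^{1+\alpha}+(n^{-1}+r_n^4)^\kappa.
\]
\end{corollary}

Take $\alpha=\beta=1$ and $r_n\asymp n^{-\tau/(2\tau+p)}$, the usual pointwise rate for H\"older smoothness $\tau$. The risk is then $O(n^{-2\tau/(2\tau+p)})$, whereas \eqref{old} gives the $2/3$ power of this rate. The passage from pointwise errors to $r_n^{1+\alpha}$ is the peeling argument of \citet{audibert}.

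\section{Discussion}

The minimax risk of the PDRO-ITR has two parts. The first is the cost of locating the decision boundary at known weights. The second is the cost of learning the weights, and it is governed by the exponent $\kappa$. A better eigenvalue condition reduces the risk, but it does not change the order of the minimax regret.

Our analysis uses sample splitting and a fixed number of sources. The doubly robust version also needs bounded outcomes and overlap between the sources. The lower bounds concern nuisance estimators known through their mean squared errors, so we do not claim that Corollary \ref{smooth} is optimal over H\"older classes. Growing $K$, covariate shift and numerical performance remain to be studied.

\section*{Supplementary Materials}

\subsection*{S1. Proof of Lemma \ref{key}}

Put $u=f_\rho-f_0=(1-\delta)(\rho-\rho_0)^\top C$. On $\{d_\rho\ne d^*\}$, we have $(d_\rho-d^*)f_0=-|f_0|$ and $(d_\rho-d^*)\wh f_\rho=|\wh f_\rho|$. Hence, on this event,
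\[
u(d_\rho-d^*)\ge|f_0|+|\wh f_\rho|-\xi
\ge\tfrac12(|f_0|+|\wh f_\rho|+\xi)-\tfrac32\xi\,\I(|f_0|\le3\xi).
\]
Integrate over the event and add $E(ud^*)\ge0$, which is \eqref{foc}. This gives $E(ud_\rho)\ge B(\rho)/2-3\cE/2$, which is \eqref{keya}.

For \eqref{keyb}, let $\mathcal N$ be the event that $|f_0+\vartheta u|<h$ for some $\vartheta\in[1/4,3/4]$. When $u\neq0$, the set of such $\vartheta$ has length at most $2h/|u|$. Apply the definition of $\lambda_h$ at each point $\rho_0+\vartheta(\rho-\rho_0)$ and integrate:
\begin{equation}\label{segment}
\tfrac12\lambda_h(1-\delta)^2\|\rho-\rho_0\|^2
\le\int_{1/4}^{3/4}E\{u^2\I(|f_0+\vartheta u|<h)\}\,d\vartheta
\le2h\,E(|u|\I_{\mathcal N}).
\end{equation}
We split the last expectation into three parts. On $\mathcal N\cap\{|u|\le8h\}$ we have $|f_0|\le7h$. By (C2), this part is at most $8hc_2(7h)^\alpha$.

On $\mathcal N\cap\{|u|>8h\}$ we have $f_0/u\in(-7/8,-1/8)$, and so $f_\rho/u>1/8$. If $\xi\le|u|/8$, then $\wh f_\rho$ and $f_0$ have strictly opposite signs, so $d_\rho\ne d^*$. Since $|u|\le|f_0|+|\wh f_\rho|+\xi$, this part is at most $B(\rho)$. If $\xi>|u|/8$, then $|f_0|<|u|<8\xi$, and this part is at most $8\cE$. Adding the three parts proves \eqref{keyb}. \qed

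\medskip
For $\delta<1$, inequality \eqref{segment} with any fixed $\rho\ne\rho_0$ shows that $\lambda_h=O(h)$. Also, (C1) and (C2) give $\lambda_h\le Kc_1^2c_2h^\alpha$. This is why (C5) forces $\beta\ge\max(1,\alpha)$.

\subsection*{S2. Proof of Theorem \ref{upper}}

We use two standard results.

First, for any vectors $g_j\in[-\wh M,\wh M]^K$ in place of $\Psi_n(\rho^{(j)})$, the update in Step 3 satisfies
\[
\sum_{j\le T}(\rho^{(j)}-\rho')^\top g_j\le\wh M\sqrt{2T\log K}\qquad(\rho'\in\cP).
\]
This is Theorem 2.2 of \citet{cesa} after rescaling.

Second, let $f$ range over a fixed $k$-dimensional linear space of measurable functions, and let $|\Gamma_s|\le M$. With probability at least $1-\nu$, the sample means of $\Gamma_s\I(f>0)$ differ from their expectations by at most $cM\sqrt{\{k+\log(2/\nu)\}/n}$, uniformly in $f$, where $c$ is universal. This is the VC maximal inequality \citep[Section 2.6 and Theorem 2.14.1]{vdv} combined with the bounded differences inequality.

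For all $\delta$ and $\rho$, the function $\wh f_\rho$ lies in the span of $\wh\omega^\top\wh C,\wh C_1,\dots,\wh C_K$. Moreover, $|E(\Gamma_sd_\rho)-E(C_sd_\rho)|\le b$. Therefore
\begin{equation}\label{dev}
\epsilon_*:=\sup_{\delta,\rho}\|\Psi_n(\rho)-\Psi(\rho)\|\lesssim\epsilon
\end{equation}
with probability at least $1-\nu$. Integrating the tail gives $E\epsilon_*^2\lesssim b^2+n^{-1}$. We now prove \eqref{risk} and \eqref{regret} deterministically, with $\epsilon_*$ in place of $\epsilon$.

Put $\iota=(1-\delta)\wh M\sqrt{2\log K}/n$. The first standard result gives, for every $\rho'\in\cP$,
\begin{equation}\label{evi}
\frac{1-\delta}T\sum_j(\rho^{(j)}-\rho')^\top\Psi(\rho^{(j)})
\le\iota+\epsilon_*\frac{1-\delta}T\sum_j\|\rho^{(j)}-\rho'\|.
\end{equation}
Let $\bar B$ and $\bar D$ be the averages over $j$ of $B(\rho^{(j)})$ and $(1-\delta)\|\rho^{(j)}-\rho_0\|$. Since $\cR_0$ is affine, \eqref{keya} and \eqref{evi} imply
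\begin{equation}\label{basic}
\cR_0(\wh d)\le\bar B\le3\cE+2\iota+2\epsilon_*\bar D.
\end{equation}
The bound $\bar D\le\sqrt2(1-\delta)$ gives the first entry of the minimum in \eqref{risk}.

For the second entry, suppose that $\lambda_h>0$, and set $\Sigma=\bar B+8\cE+8\cdot7^\alpha c_2h^{1+\alpha}$. Jensen's inequality and \eqref{keyb} give $\bar D^2\le4h\Sigma/\lambda_h$. Thus
\[
2\epsilon_*\bar D\le\Sigma/2+8h\epsilon_*^2/\lambda_h.
\]
Substitute this in \eqref{basic} and move $\bar B/2$ to the left. This proves \eqref{risk}.

For the regret, \eqref{keya} and $B\ge0$ give, for all $\rho,\rho'\in\cP$,
\[
E\{(f_0-f_{\rho'})d_\rho\}=(1-\delta)(\rho_0-\rho')^\top\Psi(\rho)
\le(1-\delta)(\rho-\rho')^\top\Psi(\rho)+\tfrac32\cE.
\]
Averaging over the iterates and using \eqref{evi}, we obtain
\[
L(\rho_0)-E(f_{\rho'}\wh d)\le\cR_0(\wh d)+\iota+\sqrt2(1-\delta)\epsilon_*+\tfrac32\cE.
\]
Maximize over $\rho'$ and apply \eqref{basic}. This gives $\cR(\wh d)\lesssim\cE+(1-\delta)(\epsilon_*+n^{-1})$, and \eqref{regret} follows because $n^{-1}\lesssim\epsilon$.

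{\it Part (a).} If $\kappa=1/2$ or $\epsilon>1$, then $\epsilon\le\epsilon^{2\kappa}$. Otherwise take $h=\epsilon^{2/(\alpha+\beta)}$.

{\it Part (b).} We have $\xi\le\max_s|\wh C_s-C_s|+\delta c_1\sum_s|\wh\omega_s-\omega_s|$, so $E\xi^2\lesssim\Delta$. Splitting according to whether $\xi\le y$ gives
\[
\cE\le c_28^\alpha y^{1+\alpha}+E\xi^2/y\qquad(y>0).
\]
Optimizing over $y$ proves the first claim. The second follows from the Cauchy--Schwarz inequality.

{\it Part (c).} The score is bounded by $c_1+2c_1/c_4^2$, and
\begin{equation}\label{bias}
E(\Gamma_s\mid X)-C_s=\sum_{a=0}^1(2a-1)\Big(\frac{\omega_s\pi_{s,a}}{\wh\omega_s\wh\pi_{s,a}}-1\Big)(m_{s,a}-\wh m_{s,a}).
\end{equation}
The factor in large parentheses is at most $c_4^{-2}(|\wh\omega_s-\omega_s|+|\wh\pi_{s,a}-\pi_{s,a}|)$ in absolute value. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection*{S3. Proof of Theorem \ref{minimax}}

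The upper bounds follow from the deterministic inequalities of Section S2, the bound $E\epsilon_*^2\lesssim b^2+n^{-1}$ and Jensen's inequality, since $\kappa\le1$.

For the lower bounds we may assume $\beta\le2+\alpha$, because $\mathcal M$ grows with $\beta$ and $\kappa=1/2$ for $\beta\ge2+\alpha$. The conditions do not involve the geometry of $\mathcal X$. By a Borel isomorphism, we may therefore use any Euclidean covariate space. Constants below depend only on $K,\delta,\alpha,\beta$.

\medskip\noindent\textbf{Step 1: A testing lemma.}

We hide perturbations behind random signs on many cells, a device used for functional estimation by \citet{robins09}, \citet{bala} and \citet{jin}.

Write $X=(X',V)$, where $V$ is uniform on $[0,1)$. Divide $[0,1)$ into $N$ equal cells. For $\chi\in\{\pm1\}^N$, let $z_\chi$ equal $\chi_j$ on the left half of cell $j$ and $-\chi_j$ on its right half. For $\sigma,z\in\{\pm1\}$, let $Q_{\sigma,z}$ be laws of $(X',S,A,Y)$ with a common $X'$-marginal, and put $Q_\sigma=(Q_{\sigma,+}+Q_{\sigma,-})/2$. Under $P_{\sigma,\chi}$, the conditional law of $(X',S,A,Y)$ given $V$ is $Q_{\sigma,z_\chi(V)}$. For each fixed $\chi$, the variable $z_\chi(V)$ is a uniform sign independent of $X'$.

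\begin{lemma}\label{test}
Suppose that, for a constant $v_0$ and bounded functions $F_{\sigma,z}$, a nonnegative loss satisfies
\[
\ell(d;P_{\sigma,\chi})\ge v_0-E\{F_{\sigma,z_\chi(V)}(X')d(X)\}
\]
for all $d,N,\sigma,\chi$. Let $\bar F$ be the average of the four functions, and assume $v_0\ge E\bar F_+$, where $\bar F_+=\max(\bar F,0)$. Then every procedure satisfies
\[
\sup_{N,\sigma,\chi}E\,\ell(\widetilde d;P_{\sigma,\chi})\ge\{1-\mathrm{TV}(Q_+^n,Q_-^n)\}(v_0-E\bar F_+).
\]
For procedures that ignore the outcomes, the total variation distance may be computed with $Y$ deleted.
\end{lemma}

\begin{proof}
Let $\ell_\sigma(d)=v_0-E\{(F_{\sigma,+}+F_{\sigma,-})d\}/2$. Fix $\sigma$ and draw $\chi$ uniformly. Given the data, the signs of the unoccupied cells are still uniform, and the occupied cells have total length at most $n/N$. The posterior expected loss is therefore at least $\max\{\ell_\sigma(\widetilde d),0\}-O(n/N)$.

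Given values $V_1,\dots,V_n$ in distinct cells, the remaining data have law $Q_\sigma^n$. A collision has probability at most $n^2/N$. Let $N\to\infty$ and average over $\sigma$. The supremum is then at least
\[
\frac12\sum_\sigma E_\sigma\max\{\ell_\sigma(\widetilde d),0\},
\]
where $E_\sigma$ refers to $Q_\sigma^n$ with independent uniform $V_i$. For every rule, $\ell_+(d)+\ell_-(d)\ge2(v_0-E\bar F_+)$. Integrating against the minimum of the two data densities gives the result.
\end{proof}

\noindent\textbf{Step 2: A scalar design.}

We need a design that satisfies the margin condition at two different weights and the eigenvalue condition at every weight. Set
\[
\gamma=\frac{2+\alpha-\beta}2\in[0,1],\qquad r=\frac{1-\delta}{4K^{3/2}}.
\]
For $H\in(0,1]$, define
\[
g(u)=r^{-1}\big[\min\{1,\max(|u|,H)\}\big]^{1-\gamma},\qquad
\varphi(u)=\frac u{g(u)},\qquad t_*=rH^\gamma.
\]
The function $\varphi$ is continuous and nondecreasing, with $\varphi(-H)=-t_*$ and $\varphi(1/r)=1$.

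Let $U$ have density proportional to $|u|^{\alpha-1}$ on $[-H,1+1/r]$. Its normalizing constant is bounded above and below, uniformly in $H$. Let $Z$ be uniform on $[-2,-1]\cup[1,2]$, and let $J,J'$ be uniform signs. These four variables are independent. Put
\[
\theta=J'\{t_*+\varphi(U)\},\qquad G_t=g(U)(t-\theta),\qquad\Lambda(t)=E(ZG_t)_+.
\]
Then $|\theta|=t_*+\varphi(U)\le2$. We establish four properties, uniformly in $H$.

{\it Margin.} By the triangle inequality,
\begin{equation}\label{dmargin}
|ZG_{\pm t_*}|\ge g(U)\,\big|t_*-|\theta|\big|=|U|.
\end{equation}

{\it Slope and gap.} The symmetry of $Z$ and $J'$ gives $\Lambda(t)=\frac34E\{g(U)\max(|t|,|\theta|)\}$. This function is even and convex. It is differentiable at $t_*$ because $\PP(|\theta|=t_*)=0$, and
\begin{equation}\label{gap}
\begin{aligned}
\mu:=\Lambda'(t_*)&=\tfrac34E\{g(U)\I(U<0)\}\asymp H^{(\alpha+\beta)/2},\\
\Lambda(t_*)-\Lambda(0)&=\tfrac34E\{|U|\I(U<0)\}\asymp H^{1+\alpha}.
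\end{aligned}
\end{equation}

{\it Curvature.} For $|t|\le1$ and $0<h\le1$,
\begin{equation}\label{dcurv}
E\{g(U)^2\I(|ZG_t|<h)\}\gtrsim h^\beta.
\end{equation}
To prove this, assume by symmetry that $t\ge0$, and choose $u_0\in[-H,1/r]$ with $t_*+\varphi(u_0)=t$. When $J'=1$ and $U>u_0$,
\[
|G_t|=U-u_0\,g(U)/g(u_0)\le2(U-u_0).
\]
Indeed, if $u_0\ge0$, then $g(U)\ge g(u_0)$. If $u_0<0$ and $U\le H$, then $g(U)=g(u_0)$. If $u_0<0$ and $U>H$, then $|u_0|g(U)/g(u_0)\le H(U/H)^{1-\gamma}\le U$.

Hence $|ZG_t|<h$ whenever $J'=1$ and $u_0<U<u_0+h/4$. On the support of $U$ we have $g(u)^2|u|^{\alpha-1}\gtrsim|u|^{\beta-1}$. Since $\beta\ge1$, the integral of $|u|^{\beta-1}$ over an interval of length $h/4$ is at least $2(h/8)^\beta/\beta$. This proves \eqref{dcurv}.

{\it Density.} Suppose that $\alpha\ge1$ and $\gamma>0$, and take $t$ and $u_0$ as above. We have $\varphi'\ge\gamma/g$ almost everywhere, and $g(u)\le2g(U)$ for $|u|\le2|U|$. Consequently
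\[
|G_t|\ge g(U)|\varphi(U)-\varphi(u_0)|\ge\tfrac\gamma2\min(|U|,|U-u_0|).
\]
Since $U$ has a bounded density, $\PP(|G_t|\le y)\lesssim y$. The density of $ZG_t$ at $y\ne0$ is at most $\PP(|G_t|\le|y|)/|y|$, so it is bounded.

\medskip\noindent\textbf{Step 3: The laws.}

Let $e_1,\dots,e_{K-1}$ be an orthonormal basis of $\one^\perp$. Write
\[
\bar e=\frac1{K-1}\sum_ke_k,\qquad\bar\rho=\one/K,\qquad t_k=(1-\delta)e_k^\top\rho\in[-1,1].
\]
For $|t|\le2r$, the point $\rho(t)=\bar\rho+t\sum_ke_k/(1-\delta)$ belongs to $\cP$ and has all $t_k=t$.

Let $X'=(I,k,U,Z,J,J')$ have independent components. The index $k$ is uniform on $\{1,\dots,K-1\}$. The region label $I$ equals $1,2,3$ with probabilities $(1-p_3)/2,(1-p_3)/2,p_3$, where $p_3\le1/2$.

Under $Q_{\sigma,z}$, set $m_{s,0}=0$ and $m_{s,1}=C_s$. Let $Y$ take the values $\pm c_Y$, where the constant $c_Y\ge1$ is at least twice the absolute value of every CATE below. Unless stated otherwise, $\omega=\bar\rho$ and $\pi_{s,a}=1/2$. The fitted functions are always the nuisance functions of $Q_{+,+}$. Thus they do not depend on $N$, $\sigma$ or $\chi$.

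{\it Region 1.} Take
\[
\omega=\bar\rho+rJe_k,\qquad C=Zg(U)\{e_k-(\theta+\delta rJ)\one\}.
\]
Then $\omega_s\ge1/(2K)$ and $f_\rho=ZG_{t_k}$, which does not involve $J$. The average of $(v^\top C)^2$ over $J$ is
\[
Z^2g(U)^2\big\{(v^\top e_k-\theta\,v^\top\one)^2+\delta^2r^2(v^\top\one)^2\big\}.
\]
If $v^\top\one=0$ or $\delta>0$, this is at least a constant times $g(U)^2\{(v^\top e_k)^2+(v^\top\one)^2\}$. Averaging over $k$ and using \eqref{dcurv} proves (C5). When $\delta>0$, it proves (C5) for all unit vectors.

{\it Region 2.} Take $C=|Z|\one-\sigma y_z$, where the vectors $y_\pm$ will satisfy
\[
(y_++y_-)/2=\mu\bar e,\qquad\|y_\pm\|_\infty\le1/2.
\]
Here $f_\rho\ge1/2$ for every $\rho$. We will alter $\omega$ on this region only when $\delta=0$. The average of $f_\rho$ over $z$ is therefore $|Z|-\sigma\mu\sum_kt_k/(K-1)$.

Regions 1 and 2 together contribute
\begin{equation}\label{Lform}
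\frac{1-p_3}2\Big[\frac32+\frac1{K-1}\sum_k\{\Lambda(t_k)-\sigma\mu t_k\}\Big]
\end{equation}
to $L(\rho)$ under $P_{\sigma,\chi}$. By \eqref{gap}, this expression is minimized at $\rho(\sigma t_*)$. The minimizer is unique, because the support of $\theta$ contains $[-1,1]$ and so $\Lambda$ is strictly convex there. At this point, (C2) holds on region 1 by \eqref{dmargin}, and on region 2 because $f_\rho\ge1/2$.

\medskip\noindent\textbf{Step 4: The cost of learning the weights.}

Take $p_3=0$. Given $\epsilon\in(0,1]$, set $H=(c\epsilon)^{2/(\alpha+\beta)}$ for a small constant $c$. By \eqref{gap},
\[
\mu\asymp\epsilon,\qquad\mu\le\epsilon/(8K),\qquad\Lambda(t_*)-\Lambda(0)\asymp\epsilon^{2\kappa}.
\]
The optimal value is $v_0=\{3/2+\Lambda(t_*)-\mu t_*\}/2$ under every $P_{\sigma,\chi}$.

For $t\in\{t_*,2r\}$, let $F_{\sigma,z}$ be the function $f_{\rho(\sigma t)}$ under $Q_{\sigma,z}$. The hypothesis of Lemma \ref{test} holds for $\cR_0$ with $t=t_*$, and for $\cR$ with $t=2r$. We have $\bar F=ZG_0$ on region 1 and $\bar F=|Z|-\mu t>0$ on region 2. Hence
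\[
v_0-E\bar F_+=\tfrac12\{\Lambda(t_*)-\Lambda(0)+\mu(t-t_*)\}.
\]
Since $t_*\le r$, we obtain a risk lower bound of order $\epsilon^{2\kappa}$ and a regret lower bound of order $\epsilon$, provided that the laws belong to $\mathcal M$ and the total variation distance is at most $1/2$.

We check this in four cases, omitting any case in which $\epsilon=0$. In each case $\|y_\pm\|_\infty\le\Delta_C^{1/2}/2$, so the bounds on $\wh m$ and $\wh C$ hold.
\begin{enumerate}
\item[(A)] {\it $\epsilon=n^{-1/2}$.} Take $y_z=\mu\bar e$. The conditional probabilities of $Y=c_Y$ lie in $[1/4,3/4]$ and change by at most $\mu$ with $\sigma$. Thus $\mathrm{KL}(Q_+^n,Q_-^n)\le16n\mu^2/3\le1/48$, and Pinsker's inequality gives the required bound.

\item[(B)] {\it $\epsilon=(\Delta_C\Delta_\pi)^{1/2}$.} Put $\zeta=\Delta_\pi^{1/2}/2$. On region 2, take
\[
\pi_{s,1}=(1-z\zeta)/2,\qquad y_z=\mu(1+z/\zeta)\bar e.
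\]
The propensities lie in $[1/4,3/4]$ and are within $\zeta$ of the fitted ones. The product $(1-z\zeta)(1+z/\zeta)$ has mean zero over $z$. Hence the average of $\pi_{s,1}m_{s,1}$ does not depend on $\sigma$. As $Y$ is two-valued, $Q_+=Q_-$.

\item[(C)] {\it $\delta=0$ and $\epsilon=(\Delta_C\Delta_\omega)^{1/2}$.} Put $\zeta_1=\Delta_\omega^{1/2}/2$ and $\zeta_s=-\zeta_1/(K-1)$ for $s\ge2$. On region 2, take
\[
\omega_s=(1-z\zeta_s)/K,\qquad y_{z,s}=\mu(1+z/\zeta_s)\bar e_s.
\]
These probabilities sum to one, are at least $1/(2K)$, and are within $\Delta_\omega^{1/2}$ of the fitted ones. As in (B), $Q_+=Q_-$.

\item[(D)] {\it $\epsilon=\Delta_C^{1/2}$, for procedures that ignore the outcomes.} Take $y_z=\mu\bar e$. The law of $(X',S,A)$ does not depend on $\sigma$.
\end{enumerate}

\noindent\textbf{Step 5: The cost of locating the boundary.}

Fix $H$ at a small constant for which $\mu\le1/2$, and take $y_z=\mu\bar e$. Use only the laws with $\sigma=+1$; in Lemma \ref{test}, this means setting $Q_{-,z}=Q_{+,z}$. The fitted functions are now exact on regions 1 and 2.

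Let $p_3=h_1^\alpha/2$. On region 3, use one of the following specifications, the second only when $\delta>0$:
\begin{align*}
C&=zZh_1\one+J(e_1-t_*\one),&\omega&=\bar\rho,&h_1&=c\Delta_C^{1/(2+\alpha)};\\
C&=J(e_1-t_*\one),&\omega&=\bar\rho+zJZh_1e_1/\delta,&h_1&=c\Delta_\omega^{1/(2+\alpha)}.
\end{align*}
Both give $f_\rho=zZh_1+J(t_1-t_*)$. The contribution of region 3 to $L$ is convex in $t_1$ and symmetric about $t_*$. Together with \eqref{Lform}, this shows that $\rho_0=\rho(t_*)$.

On region 3 we have $|f_0|\ge h_1$, and $p_3\le h_1^\alpha$, so (C2) still holds. The perturbed nuisance function has mean squared error $O(h_1^{2+\alpha})$. Conditions (C3) and (C4) therefore hold for a small constant $c$.

Apply Lemma \ref{test} with $v_0=L(\rho_0)$ and with $F_{\sigma,z}$ equal to $f_0$ under $Q_{+,z}$. The total variation distance is zero. The function $\bar F$ equals $f_0$ on regions 1 and 2 and vanishes on region 3. Thus
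\[
v_0-E\bar F_+=\tfrac34p_3h_1\asymp h_1^{1+\alpha}.
\]
The two specifications give a lower bound of order $\Delta^{(1+\alpha)/(2+\alpha)}$ for $\cR_0$, and hence for $\cR$.

\medskip\noindent\textbf{Step 6: Conclusion.}

When $\delta>0$, case (C) is not needed, because
\[
(\Delta_C\Delta_\omega)^\kappa\le(\Delta_C\Delta_\omega)^{1/2}\le\max(\Delta_C,\Delta_\omega)\lesssim\Delta^{\frac{1+\alpha}{2+\alpha}}.
\]
Taking the largest of the bounds from cases (A)--(C) and Step 5 proves part (a). Case (D) and Step 5 prove part (b).

For part (c), the eigenvalue claim was proved in Step 3. The density of $f_\rho(X)$ is bounded on region 1 by Step 2, and on region 2 because $|Z|$ is uniform. Region 3 contributes at most $p_3/(2h_1)\le1/4$ when $\alpha\ge1$. These bounds hold under each $Q_{\sigma,z}$, so they also hold for $\wh f_\rho(X)$. \qed

\subsection*{S4. Proof of Theorem \ref{det}}

(a) Fix $x$ with $d_{\rho^\circ}(x)\ne d^*(x)$. Since $\rho\mapsto\wh f_\rho(x)$ is affine, the set $\{\rho:d_\rho(x)\ne d^*(x)\}$ contains a closed half-space containing $\rho^\circ$. Thus $|\wh d(x)-d^*(x)|\ge1/K$. Multiply by $|f_0(x)|$ and integrate.

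(b) The equality holds because $\cR_0$ is affine. At each vertex $\rho$ of $\cP$, the random variable $E_X\{f_\rho(\check d-\wh d)\}$ is a sum of independent centered terms, one for each cell. Its variance is at most $c_1^2p_*$. The expected maximum of the $K$ absolute values is therefore at most $c_1\sqrt{Kp_*}$. The minimum defining $\cR$ is attained at a vertex, which gives the inequality. \qed

\subsection*{S5. Proof of Corollary \ref{smooth}}

For almost every $x$, we have $E\xi(x)^q\lesssim r_n^q$. Hence
\[
E\big[\xi(x)\I\{|f_0(x)|\le8\xi(x)\}\big]\lesssim\min\{r_n,\ r_n^q|f_0(x)|^{1-q}\}.
\]
Integrate over $\{|f_0|\le r_n\}$ and over the shells $\{2^jr_n<|f_0|\le2^{j+1}r_n\}$. By (C2),
\[
E\,\cE\lesssim r_n^{1+\alpha}\Big\{1+\sum_{j\ge0}2^{j(1+\alpha-q)}\Big\}\lesssim r_n^{1+\alpha}.
\]
Equation \eqref{bias}, with the Jensen and Cauchy--Schwarz inequalities, gives $Eb^2\lesssim r_n^4$. By Section S2, the expected risk given Step 1 is $\lesssim\cE+(b^2+n^{-1})^\kappa$. Averaging over Step 1 and using $\kappa\le1$ finishes the proof. \qed

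\begin{thebibliography}{99}\small

\bibitem[Audibert and Tsybakov(2007)]{audibert}
Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. {\it Annals of Statistics} 35, 608--633.

\bibitem[Balakrishnan et al.(2023)]{bala}
Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Carranza and Athey(2024)]{carranza}
Carranza, A. G. and S. Athey (2024). Robust offline policy learning with observational data from multiple sources. arXiv:2410.08537.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa}
Cesa-Bianchi, N. and G. Lugosi (2006). {\it Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Cotter et al.(2019)]{cotter}
Cotter, A., M. Gupta and H. Narasimhan (2019). On making stochastic classifiers deterministic. {\it Advances in Neural Information Processing Systems} 32.

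\bibitem[Cui et al.(2026)]{cui}
Cui, W., W. Su and X. Zhao (2026). Learning optimal distributionally robust individualized treatment rules integrating multi-source data. arXiv:2603.05568.

\bibitem[Freund and Schapire(1999)]{freund}
Freund, Y. and R. E. Schapire (1999). Adaptive game playing using multiplicative weights. {\it Games and Economic Behavior} 29, 79--103.

\bibitem[Guo et al.(2025)]{guo}
Guo, Z., Z. Wang, Y. Hu and F. Bach (2025). Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss. arXiv:2507.09905.

\bibitem[Hanashiro et al.(2026)]{hanashiro}
Hanashiro, R., A. Shetty and P. Jaillet (2026). Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039.

\bibitem[Jin and Syrgkanis(2024)]{jin}
Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

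\bibitem[Mandal(2026)]{mandal}
Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.

\bibitem[Qian and Murphy(2011)]{qian}
Qian, M. and S. A. Murphy (2011). Performance guarantees for individualized treatment rules. {\it Annals of Statistics} 39, 1180--1210.

\bibitem[Rado(1946)]{rado}
Rado, R. (1946). A theorem on general measure. {\it Journal of the London Mathematical Society} 21, 291--300.

\bibitem[Robins et al.(1994)]{robins94}
Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. {\it Journal of the American Statistical Association} 89, 846--866.

\bibitem[Robins et al.(2009)]{robins09}
Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics} 3, 1305--1321.

\bibitem[Shi et al.(2018)]{shi}
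Shi, C., R. Song, W. Lu and B. Fu (2018). Maximin projection learning for optimal treatment decision with heterogeneous individualized treatment effects. {\it Journal of the Royal Statistical Society, Series B} 80, 681--702.

\bibitem[van der Vaart and Wellner(1996)]{vdv}
van der Vaart, A. W. and J. A. Wellner (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang et al.(2023)]{wang}
Wang, Z., P. B\"uhlmann and Z. Guo (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.

\bibitem[Zeng et al.(2024)]{zeng}
Zeng, X., G. Cheng and E. Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

\bibitem[Zhang et al.(2025)]{zhang}
Zhang, B. H., I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm (2025). Expected variational inequalities. arXiv:2502.18605.

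\bibitem[Zhao et al.(2012)]{zhao}
Zhao, Y., D. Zeng, A. J. Rush and M. R. Kosorok (2012). Estimating individualized treatment rules using outcome weighted learning. {\it Journal of the American Statistical Association} 107, 1106--1118.

\end{thebibliography}

\end{document}
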